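# Matrix Multiplicative Weights Is the Only Recurrent Quantum Replicator Dynamics: Rigidity & Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The replicator dynamics has a continuum of quantum versions, one for each quantum Fisher metric, and they all agree on commuting matrices. Jain, Piliouras and Sim showed that one of them, the continuous-time Matrix Multiplicative Weights Update (MMWU), has a conservation law and is Poincaré recurrent in quantum zero-sum games with a fully mixed equilibrium. We prove a converse. Every quantum replicator dynamics preserves a volume, but MMWU is the only one that is recurrent in all such games, and the only one whose time averages always approach equilibrium. For each of the others, both properties fail on a set of positive measure in a game where one player has three classical actions and the other has a qubit and one classical action. For the metrics in common use, open sets of orbits collapse to pure states. In particular, gradient descent-ascent on purifications has an attracting cycle of pure states in an open set of one-qubit games whose unique equilibrium has full rank.

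## 1 Introduction

Learning in zero-sum games tends to cycle. When the game has a fully mixed equilibrium, the replicator dynamics conserves relative entropy, and almost every orbit keeps returning close to its starting point [12, 15]. Jain, Piliouras and Sim [8] extended this picture to quantum games, motivated in part by the training of quantum GANs. They defined the quantum replicator dynamics as the continuous-time limit of MMWU.

That definition involves a choice. The classical replicator dynamics is gradient ascent in the Fisher metric, which is the only metric, up to scale, that contracts under stochastic maps. In contrast, Petz [14] found a continuum of metrics that contract under quantum channels. Each gives a learning rule that reduces to the replicator dynamics in the classical case. MMWU comes from the Bogoliubov–Kubo–Mori metric. The linear quantum replicator dynamics of Lin et al. [10] comes from a second metric. A third, the Bures metric, describes a player who prepares a purification of her state and trains it by ordinary gradient ascent.

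Is recurrence then a feature of quantum replicator learning, or of one particular algorithm? The answer determines how far [8] can guide the analysis of other training methods. Lotidis, Mertikopoulos and Bambos [11] extended recurrence to regularized learning with other regularizers, but the only Petz dynamics in their class is MMWU. The failure of their proof elsewhere does not settle the question. As we show, all Petz dynamics preserve volume, and all are recurrent when the equilibrium is maximally mixed, as it is in quantum Matching Pennies.

**Contributions.** Our main result is that Poincaré recurrence characterizes MMWU (Theorem 4, Section 4). For every other metric we construct a game in which an action in the support of a fully mixed equilibrium dies out, from a positive-measure set of initial conditions. The theorem allows registers that combine classical and quantum information, and its counterexample uses one.

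Three further results concern exactly the model of [8].

- For every other metric and every common dimension $n\ge3$, the fully mixed equilibrium is unstable in almost every game that has one. Hence no divergence can replace relative entropy as a conserved quantity (Theorem 3).
- For a class that includes the linear quantum replicator dynamics, recurrence holds if and only if the maximally mixed profile is an equilibrium (Theorem 5).
- For a class that includes the Bures dynamics, there is an open set of one-qubit games in which both players collapse onto a cycle of pure states (Theorem 6).

## 2 Preliminaries and Definitions

### 2.1 Quantum Theory

A *register* is an algebra $M_{d_1}\oplus\dots\oplus M_{d_k}$ of block-diagonal complex matrices. We call $n=\sum_i d_i$ its dimension. A register is *classical* if all blocks have size one, and *standard* if it has a single block, as in [8]. A *state* is a positive semidefinite element of trace one. It is *fully mixed* if it is positive definite, and the state $I/n$ is *maximally mixed*. For Hermitian matrices, $\langle X,Y\rangle=\operatorname{Tr}XY$. A qubit state is written $\rho(r)=\frac12(I+r\cdot\mathsf P)$, where $\mathsf P$ is the vector of Pauli matrices and $|r|\le1$.

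### 2.2 Quantum Game Theory

Alice and Bob choose states $\rho,\sigma$ of registers of dimensions $n,n'$. Bob pays Alice
$$u(\rho,\sigma)=\langle R,\rho\otimes\sigma\rangle=\langle\rho,\Phi(\sigma)\rangle=\langle\Phi^\dagger(\rho),\sigma\rangle,$$
where $R$ is a Hermitian element of the joint register. Every real function that is affine in each state arises in this way. "Almost every game" refers to Lebesgue measure on $R$. A pair $(\rho^*,\sigma^*)$ of fully mixed states is a Nash equilibrium exactly when $u(\cdot,\sigma^*)$ and $u(\rho^*,\cdot)$ are constant.

### 2.3 Information Geometry

**Definition 1.** A *mean* is a real-analytic function $m:(0,\infty)^2\to(0,\infty)$ that is symmetric, is homogeneous of degree one, and satisfies $m(x,x)=x$. We write $f(x)=m(1,x)$.

For a fully mixed state with spectral decomposition $\rho=\sum_i\lambda_i\Pi_i$, put
$$J_\rho(V)=\sum_{i,j}m(\lambda_i,\lambda_j)\,\Pi_iV\Pi_j,\qquad g_\rho(X,Y)=\langle X,J_\rho^{-1}(Y)\rangle .$$
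By Cauchy's integral formula in two variables, $J_\rho$ depends analytically on $\rho$. Thus $g$ is an analytic Riemannian metric on the fully mixed states.

Petz [14] proved that the normalized metrics that contract under all channels are those for which $f$ is operator monotone. Such functions are analytic, so Definition 1 includes them all. The main examples are as follows.

| Mean $m(x,y)$ | Metric or dynamics |
|---|---|
| $(x-y)/(\log x-\log y)$, the *logarithmic mean* | Bogoliubov–Kubo–Mori; MMWU |
| $(x+y)/2$ | Bures |
| $(\sqrt x+\sqrt y)^2/4$ | Wigner–Yanase |
| $\sqrt{xy}$ | linear quantum replicator dynamics ([10], $q=1$) |
| $2xy/(x+y)$ | right logarithmic derivative |

The quantum relative entropy is $S(\rho\|\rho')=\langle\rho,\log\rho-\log\rho'\rangle$.

### 2.4 Dynamical Systems

A flow is *Poincaré recurrent* if Lebesgue-almost every orbit returns arbitrarily close to its initial point at arbitrarily large times. By Poincaré's theorem, this holds if the flow preserves a smooth positive volume and has a constant of motion with compact sublevel sets. A rest point is *stable* if, for each of its neighborhoods, all forward orbits that start close enough to it stay in that neighborhood.

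We use one result from KAM theory. Recall that almost every real number is Diophantine.

**Theorem 1 (Rüssmann [16]; see also [5]).** *Suppose a real-analytic area-preserving local diffeomorphism of the plane has a fixed point with eigenvalues $e^{\pm2\pi i\varrho}$, where $\varrho$ is Diophantine. Then every neighborhood of the fixed point contains an invariant neighborhood of it.*

## 3 Conservation Laws in Quantum Zero-Sum Games

The gradient of $\langle\rho,V\rangle$ in the metric $g$ is $Z(\rho,V)=J_\rho(V)-\langle\rho,V\rangle\rho$.

**Definition 2.** The *$m$-replicator dynamics* on pairs of fully mixed states is
$$\dot\rho=Z(\rho,\Phi(\sigma)),\qquad \dot\sigma=Z(\sigma,-\Phi^\dagger(\rho)).\tag{1}$$

If $V$ commutes with $\rho$, then $Z=\rho(V-\langle\rho,V\rangle I)$ for every $m$, which is the classical replicator equation. For the logarithmic mean, $J_\rho^{-1}$ is the derivative of the matrix logarithm. In that case $\frac d{dt}\log\rho=V-\langle\rho,V\rangle I$, and (1) is the dynamics of [8].

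For every mean, $\dot\rho=Z(\rho,V)$ implies
$$\frac d{dt}\,\frac1n\log\det\rho=\langle I/n-\rho,V\rangle .\tag{2}$$
The right side is bounded, so solutions of (1) exist for all times.

The influence of the mean is described by two odd functions,
$$c(x)=\frac{m(e^x,e^{-x})}{\sinh x},\qquad \ell(x)=x\exp\int_0^x\Big(c(s)-\frac1s\Big)ds .$$
The function $\ell$ is analytic, $\ell'=c\ell>0$, and $\ell'(0)=1$. The mean is logarithmic if and only if $c(x)=1/x$, that is, $\ell(x)=x$.

Suppose $\rho$ has distinct eigenvalues $\lambda_i$ with unit eigenvectors $\psi_i$. Put $x_{ij}=\frac12\log(\lambda_i/\lambda_j)$ and $V_{ij}=\psi_i^\dagger V\psi_j$. First-order perturbation theory gives, up to the phases of the eigenvectors,
$$\dot x_{ij}=\tfrac12(V_{ii}-V_{jj}),\qquad \dot\psi_i=\tfrac12\sum_{j\ne i}c(x_{ij})V_{ji}\psi_j.\tag{3}$$
For a qubit, write $r=\tanh(a)\,\hat r$ with $|\hat r|=1$, and $V=v_0I+v\cdot\mathsf P$. Then (3) reads
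$$\dot a=\hat r\cdot v,\qquad \dot{\hat r}=c(a)\big(v-(\hat r\cdot v)\hat r\big).\tag{4}$$

**Lemma 1.** *The map $r\mapsto\xi=\ell(a)\hat r$ is an analytic diffeomorphism of the open Bloch ball onto its image. The functions $\nu(\xi)=1/\ell'(a)$ and $h(\xi)=\log\cosh a$ are analytic in $|\xi|^2$, with $\nu(0)=1$ and $h=\frac12|\xi|^2+O(|\xi|^4)$. They satisfy*
$$\nu\,\dot\xi=v,\qquad \nabla h=\nu\, r.\tag{5}$$
*Moreover, $\nu$ is constant if and only if $m$ is logarithmic.*

*Proof.* The function $\ell\circ\operatorname{artanh}$ is odd and analytic, with positive derivative equal to $1$ at zero. This gives the regularity statements. By (4) and $\ell'=c\ell$, we have $\dot\xi=\ell'(a)v$. Also $\nabla h=\tanh(a)\hat r/\ell'(a)$. Finally, $\nu$ is constant exactly when $\ell(x)=x$. ∎

The proof of recurrence in [8] combines conservation of volume with conservation of relative entropy. The first of these holds for every mean.

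**Theorem 2.** *For every mean and every game, (1) preserves a smooth positive volume.*

**Corollary 1.** *If $(I/n,I/n')$ is an equilibrium, then (1) is Poincaré recurrent for every mean.*

*Proof.* By (2), the function $-\frac1n\log\det\rho-\frac1{n'}\log\det\sigma$ has derivative $u(\rho,I/n')-u(I/n,\sigma)=0$. Its sublevel sets are compact. ∎

For a typical equilibrium there is no conservation law of this kind.

**Theorem 3.** *Let $m$ be a mean other than the logarithmic mean, and let both registers be standard of dimension $n\ge3$. In almost every game that has a fully mixed equilibrium, this equilibrium is unstable under (1). In particular, no continuous constant of motion has a strict local minimum there.*

The games with a fully mixed equilibrium contain an open set, so the statement is not vacuous. The linearization at the equilibrium has purely imaginary spectrum, and the instability appears at third order. Theorems 2 and 3 are proved in Appendix B.

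## 4 Poincaré Recurrence Characterizes MMWU

Instability does not exclude recurrence, because an orbit that leaves the equilibrium may come back. Excluding recurrence requires control of a positive-measure set of orbits for all time.

**Theorem 4.** *For a mean $m$, the following are equivalent.*

1. *The mean is logarithmic, so (1) is the MMWU flow.*
2. *The dynamics (1) is Poincaré recurrent in every zero-sum game with a fully mixed equilibrium, on any two registers.*
3. *In every such game, the time averages of almost every orbit approach the set of Nash equilibria.*

*If $m$ is not logarithmic, statements 2 and 3 both fail in a game on the registers $M_2\oplus\mathbb C$ and $\mathbb C^3$.*

**The game.** Fix parameters $\omega>0$ and $\kappa\in\mathbb R$. Bob chooses a distribution $y$ on the three vectors
$$w_1=(\sqrt2,\omega,0),\qquad w_2=(-\sqrt2,\omega,0),\qquad w_3=(0,-\omega,0),$$
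and we put $v(y)=\sum_jy_jw_j$. Alice chooses a state $(1-\varepsilon)\rho(r)\oplus\varepsilon$. With $e_2=(0,1,0)$, the payoff is
$$u=\big((1-\varepsilon)r+\varepsilon\kappa e_2\big)\cdot v(y).\tag{6}$$

The only solution of $v(y)=0$ is $y^*=(\frac14,\frac14,\frac12)$. Together with a small $\varepsilon>0$ and $r=-\varepsilon\kappa e_2/(1-\varepsilon)$, it forms a fully mixed equilibrium of value zero. Since Alice can earn $|v(y)|$ against $y$, Bob has no other equilibrium strategy.

**Coordinates.** Write $y_j\propto y_j^*e^{\alpha\cdot w_j}$ with $\alpha=(\alpha_1,\alpha_2,0)$. This parametrizes the open simplex, and $v=\nabla F(\alpha)$ for
$$F(\alpha)=\log\sum_jy_j^*e^{\alpha\cdot w_j}=\tfrac12\alpha_1^2+\tfrac{\omega^2}2\alpha_2^2+\tfrac\omega2\alpha_1^2\alpha_2+O(|\alpha|^4).\tag{7}$$
Bob's equation is $\dot\alpha_i=-(1-\varepsilon)r_i-\varepsilon\kappa(e_2)_i$ for $i=1,2$.

By homogeneity of $m$, Alice's vector $r$ obeys (4), and $\frac d{dt}\log\frac\varepsilon{1-\varepsilon}=\kappa v_2-r\cdot v$. Since $\dot h=r\cdot v$, the variable $z=e^h\varepsilon/(1-\varepsilon)$ satisfies $\dot z=\kappa v_2z$. Change time by $dt=\nu(\xi)\,d\tau$. By (5), for $i=1,2$,
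$$\xi_i'=\partial_iF,\qquad \xi_3'=0,\qquad \alpha_i'=-(1-\varepsilon)\partial_ih-\varepsilon\kappa\nu\,(e_2)_i,\qquad z'=\kappa\,\nu\,\partial_2F\;z,\tag{8}$$
where $\varepsilon=z/(z+e^{h(\xi)})$.

Each of $\xi$, $\alpha$ and $\log z$ has a velocity that depends only on the other two. Hence (8) preserves $d\xi\,d\alpha\,dz/z$. The system also extends analytically across $z=0$. There it is Hamiltonian, with two degrees of freedom, energy $F(\alpha)+h(\xi)$ and parameter $\xi_3$. We call this restriction the *boundary flow*. It does not depend on $\kappa$.

**Drift.** Along an orbit of (8), $\log z$ changes by $\kappa\int\nu\,d\xi_2$. For MMWU, $\nu=1$ and this integral vanishes around every loop. For any other mean, it accumulates along many orbits.

**Lemma 2.** *Suppose $m$ is not logarithmic. There are $\omega>0$, $T>0$ and a compact invariant set $K$ of the boundary flow, of positive Lebesgue measure in $(\xi,\alpha)$, such that $\int_0^T\nu\,\partial_2F\,d\tau$ has the same strict sign for all initial points in $K$.*

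**Escape.** The set $K$ lies on the boundary of the state space. The next lemma shows that it attracts a positive volume of the interior.

**Lemma 3.** *For $\omega,T,K$ as in Lemma 2 and a suitable $\kappa$, there is a positive-measure set of initial conditions with $z>0$ from which $z$ and $\operatorname{dist}((\xi,\alpha),K)$ tend to zero exponentially in $\tau$.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 4.* For the logarithmic mean, the argument of [8] applies to all registers. Indeed,
$$\tfrac d{dt}\big(S(\rho^*\|\rho)+S(\sigma^*\|\sigma)\big)=u(\rho,\sigma^*)-u(\rho^*,\sigma)=0,$$
and this sum has compact sublevel sets. With Theorem 2, this gives statement 2. It also shows that $\log\rho$ and $\log\sigma$ stay bounded. Hence the traceless parts of $\int_0^t\Phi(\sigma)$ and $\int_0^t\Phi^\dagger(\rho)$ stay bounded. At any limit point of the time averages, each player is therefore indifferent among all states. This gives statement 3.

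For any other mean, take the game (6) and the orbits given by Lemma 3. Along them $(\xi,\alpha)$ stays in a compact set, so $t$ and $\tau$ are comparable. Thus $\varepsilon(t)\to0$ exponentially, and these orbits are not recurrent. If $\bar y(t)$ is Bob's time average, then
$$\limsup_{t\to\infty}\ \kappa\,v_2(\bar y(t))=\limsup_{t\to\infty}\ \frac1t\log\frac{z(t)}{z(0)}<0 .$$
So $\bar y(t)$ stays away from $y^*$ for large $t$, and statement 3 fails as well. ∎

The payoff observable of (6) also defines a game between two standard qutrits, in which the block-diagonal states form an invariant set. So even on standard registers, MMWU is the only $m$-replicator dynamics for which a fully mixed equilibrium keeps *every* orbit away from the boundary.

## 5 Collapse to Pure States

We now use standard registers throughout. The four non-logarithmic means in Section 2.3 fall into two classes, according to the behavior of $f$ at zero. The first class contains $\sqrt{xy}$ and $2xy/(x+y)$, and for it the converse of Corollary 1 holds.

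**Theorem 5.** *Suppose $\int_0^1f(x)\,dx/x<\infty$. Consider any game with a fully mixed equilibrium on standard registers of dimensions $n,n'\ge2$. Then (1) is Poincaré recurrent if and only if $(I/n,I/n')$ is an equilibrium. If it is not, the orbits from a nonempty open set of initial conditions converge to pairs of pure states that are not equilibria.*

The second class contains the Bures and Wigner–Yanase metrics.

**Theorem 6.** *Suppose $f$ has a finite positive limit at zero. There is a nonempty open set of games with one qubit per player, each with a unique and fully mixed equilibrium, in which a periodic orbit of pure states attracts a nonempty open set of fully mixed initial conditions. The time averages of these orbits converge to a profile that is not an equilibrium.*

Theorem 6 applies directly to gradient training. Represent a state by a purification, $\rho=WW^\dagger$, where $W$ is a square matrix of unit Frobenius norm. Gradient ascent of $\langle\rho,V\rangle$ on this sphere is $\dot W=2(V-\langle\rho,V\rangle I)W$. It gives $\dot\rho=4Z(\rho,V)$ for the Bures mean. So two players who can represent every state, and who follow exact gradients in continuous time, can lose all mixedness although the only equilibrium has full rank. With diagonal matrices, the same method is the classical replicator dynamics and is recurrent.

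Both theorems are proved in Appendix D.

## 6 Conclusion

Conservation of volume is shared by all quantum replicator dynamics. Recurrence, and convergence of time averages, single out MMWU. The cycling picture of [8] therefore cannot be transferred to another quantum learning rule merely because the two rules agree on classical games.

Two questions remain open.

- Can the positive-measure counterexample always be placed on standard registers? Among monotone metrics, Theorems 5 and 6 leave only those with $f(0^+)=0$ and $\int_0^1f(x)\,dx/x=\infty$. For these we prove instability and the existence of escaping orbits on standard registers, but our proof of non-recurrence uses $M_2\oplus\mathbb C$.
- Does the collapse in Theorem 6 occur for the particular state-discrimination objective of a quantum GAN?

## Appendix A: Additional Related Work

**Hessian geometry.** Mertikopoulos and Sandholm [13] study game dynamics for general metrics, and prove convergence of time averages when the metric is the Hessian of a function. The special position of the Bogoliubov–Kubo–Mori metric in this respect is known in information geometry [6], and we do not claim it as new. Barakat et al. [2] show that a non-Hessian geometry can cause linear regret against a chosen sequence of losses. In our setting the game is fixed, and the losses come from an opponent who follows the same learning rule.

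**Recurrence and its failure.** Boone and Piliouras [3] study which games make the classical replicator dynamics recurrent, whereas we vary the dynamics. Braccia et al. [4] exhibit cycles in quantum GAN training under discrete gradient steps. The collapse in Theorem 6 occurs without discretization.

**Techniques.** The Hamiltonian view of classical zero-sum replicator dynamics is developed in [7]. Lemma 5 is a classical type of instability criterion [9], which we prove by Ważewski's retraction method. The idea that transversal contraction gives an invariant set a basin of positive measure comes from work on riddled basins [1]. Appendix D.2 uses the Poincaré–Pontryagin method for limit cycles.

## Appendix B: Proofs from Section 3

### B.1 Proof of Theorem 2

Each player's payoff matrix depends only on the opponent's state. It therefore suffices to find one volume that is preserved by $Z(\cdot,V)$ for every fixed $V$.

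Let $A$ be the traceless part of $\log\rho$. We use the volume
$$\prod_{i<j}\Big(\frac{\ell(x_{ij})}{x_{ij}}\Big)^2dA,$$
where $i,j$ range over pairs of eigenvalues in the same block. The density is smooth and positive. Indeed, its logarithm is the sum over the blocks $A_b$ of $\operatorname{Tr}k\big(\frac12(A_b\otimes I-I\otimes A_b)\big)$, where $k(x)=\log(\ell(x)/x)$ is analytic. So it is enough to compute the divergence where the spectrum is simple.

There we use as coordinates the eigenvalues $a_i$ of $A$ and the flag of eigenlines in each block. By Weyl's integration formula, the volume is a constant multiple of $\prod_{i<j}\ell(x_{ij})^2\,da\,dU$, where $dU$ is the invariant measure on flags. The velocities $\dot a_i=V_{ii}-\operatorname{Tr}V/n$ depend only on the flag.

By (3), the velocity of the flag is a sum of terms indexed by $i<j$. The term $(i,j)$ is tangent to the Bloch spheres obtained by fixing all eigenlines other than $i$ and $j$. The measure $dU$ induces the uniform measure on each such sphere. On the sphere, the term is $c(x_{ij})(v-(\hat r\cdot v)\hat r)$, as in (4), where $v$ represents the compression of $V$. Its divergence is
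$$-2c(x_{ij})\,\hat r\cdot v=-2c(x_{ij})\dot x_{ij}=-\tfrac d{dt}\log\ell(x_{ij})^2 .$$
The sum of these terms cancels the logarithmic derivative of the density. ∎

### B.2 Proof of Theorem 3

Put $N=n^2-1$. In affine coordinates centered at a fully mixed equilibrium, the payoff is $x^\top My$ plus a constant. We discard the null set of games with $M$ singular. By the singular value decomposition, there are $g$-orthonormal bases at $\rho^*$ and $\sigma^*$ in which $M=\operatorname{diag}(\omega_1,\dots,\omega_N)$ with all $\omega_j>0$. The dynamics becomes
$$\dot x=G(x)My,\qquad \dot y=-\tilde G(y)Mx,$$
where $G,\tilde G$ are the inverse metrics and $G(0)=\tilde G(0)=I$.

Suppose the $\omega_j$ are rationally independent. The Poincaré–Dulac normal form then gives coordinates $\zeta_j=x_j+iy_j+(\text{higher-order terms})$ with
$$\dot\zeta_j=\zeta_j\Big(-i\omega_j+\sum_ka_{jk}|\zeta_k|^2\Big)+O(|\zeta|^4).\tag{9}$$
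Put $p_j=\partial_1G_{1j}(0)$ and $q_j=\partial_jG_{11}(0)$. Define $\tilde p_j,\tilde q_j$ from $\tilde G$ in the same way.

**Lemma 4.** *We have*
$$\operatorname{Re}a_{11}=\sum_{j\ge2}\frac{\omega_1^2\omega_j}{8(\omega_j^2-4\omega_1^2)}\,(p_j\tilde q_j-q_j\tilde p_j).$$

*Proof.* Rescale time so that $\omega_1=1$. Consider the circle $\zeta=(\delta e^{-i\theta},0,\dots,0)$ and the function $E=\frac12(x_1^2+y_1^2)$. The difference $E-\frac12|\zeta_1|^2$ is $O(|\zeta|^3)$. On the circle, its time derivative therefore equals its $\theta$-derivative up to $O(\delta^5)$. It follows that the $\theta$-average of $\dot E$ is $\delta^4\operatorname{Re}a_{11}+O(\delta^5)$.

We compute this average in the original coordinates. There the circle solves the equations up to $O(\delta^3)$, and its second-order terms contain only the harmonics $0$ and $2$. To first order, $x_1=\delta\cos\theta$ and $y_1=-\delta\sin\theta$. Put $b=-\frac12\sin2\theta$. For $j\ge2$, the second-order equations are
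$$\dot x_j=\omega_jy_j+p_j\delta^2b,\qquad \dot y_j=-\omega_jx_j-\tilde p_j\delta^2b .$$
Their solution is
$$x_j=\delta^2\,\frac{p_jb'-\omega_j\tilde p_jb}{\omega_j^2-4},\qquad y_j=-\delta^2\,\frac{\tilde p_jb'+\omega_jp_jb}{\omega_j^2-4}.$$

Up to order $\delta^4$, the terms of $\dot E$ that involve $x_j$ or $y_j$ are
$$x_1y_1(q_jx_j-\tilde q_jy_j)+\omega_j(p_jx_1^2y_j-\tilde p_jy_1^2x_j).$$
The averages of $b^2$, $b'\cos^2\theta$ and $b'\sin^2\theta$ are $\frac18$, $-\frac14$ and $\frac14$, and the other products average to zero. So the second term has average zero, and the first has average $\delta^4\omega_j(p_j\tilde q_j-q_j\tilde p_j)/(8(\omega_j^2-4))$.

The remaining terms are those obtained by doing the same computation for the planar system $\dot x_1=G_{11}(x_1,0)y_1$, $\dot y_1=-\tilde G_{11}(y_1,0)x_1$. By separation of variables, this system has a first integral with a nondegenerate minimum. Its origin is therefore a center, and these terms contribute zero. ∎

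**Lemma 5.** *If $\operatorname{Re}a_{11}>0$, the origin of (9) is unstable. If the flow preserves a smooth positive volume, the same holds when $\operatorname{Re}a_{11}<0$.*

*Proof.* Put $b_j=\operatorname{Re}a_{j1}$ and suppose $b_1>0$. Choose $\vartheta\in(1,2)$ with $b_j\ne\vartheta b_1$ for all $j$. For small $\delta_0$, consider the region
$$0<|\zeta_1|\le\delta_0,\qquad |\zeta_j|\le|\zeta_1|^\vartheta\quad(j\ge2).$$
In it, $\frac d{dt}\log|\zeta_1|=(b_1+o(1))|\zeta_1|^2>0$, so every orbit leaves in finite time. On the face $|\zeta_j|=|\zeta_1|^\vartheta$,
$$\tfrac d{dt}\log\big(|\zeta_j|/|\zeta_1|^\vartheta\big)=(b_j-\vartheta b_1+o(1))|\zeta_1|^2 .$$
Thus orbits cross the faces with $j\in\mathcal S=\{j:b_j>\vartheta b_1\}$ strictly outward, and the other faces strictly inward.

Fix $\delta\in(0,\delta_0)$. Start from $\zeta_1=\delta$, with $\zeta_j=\delta^\vartheta\eta_j$ for $j\in\mathcal S$ and all other coordinates zero. Here $\eta$ ranges over the closed unit polydisc. Suppose none of these orbits reaches $|\zeta_1|=\delta_0$ within the region. Then $\mathcal S$ is nonempty, and each orbit exits through a face in $\mathcal S$, at a time that is continuous in $\eta$ by transversality. The values of $(\zeta_j/|\zeta_1|^\vartheta)_{j\in\mathcal S}$ at the exit time give a retraction of the polydisc onto its boundary, which is impossible. Since $\delta$ is arbitrary, the origin is unstable.

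Now suppose the flow $\varphi_t$ preserves volume and the origin is stable. There are arbitrarily small open neighborhoods $O$ with $\varphi_t(O)\subseteq O$ for $t\ge0$. The two sets have equal volume, so $\varphi_t(O)$ is dense in $O$ and $\varphi_t(\overline O)=\overline O$. The origin is then stable for the reversed flow as well. By the first part, this excludes $\operatorname{Re}a_{11}<0$. ∎

It remains to show that $\operatorname{Re}a_{11}\ne0$ almost everywhere. If $e,e'$ are Alice's first two basis vectors, then $p_2=-(\partial_eg)(e,e')$ and $q_2=-(\partial_{e'}g)(e,e)$.

*Alice can have $p_2\ne q_2$.* Otherwise $(\partial_eg)(e,e')=(\partial_{e'}g)(e,e)$ at every state, for all orthonormal pairs. The identity is linear in $e'$ and trivial for $e'=e$, so it holds for all pairs. By polarization, $\partial_lg_{jk}$ is symmetric in all three indices.

This symmetry passes to the affine slice $\frac12\rho(r)\oplus\rho_0$ with $\rho_0$ fixed, on which $g$ is half the qubit metric. It says that the one-forms $\sum_jg_{ij}\,dr_j$ are closed. By (5), these forms are constant multiples of $\nu\,d\xi_i$. So $\nu$ is constant, which contradicts Lemma 1.

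*Bob can have $\tilde p_2=\tilde q_2\ne0$.* On diagonal matrices, $g$ is the Fisher metric. At $I/n$, diagonal traceless vectors $e,e'$ therefore give $\tilde p_2=\tilde q_2=n^2\sum_ie_i^2e_i'$. Suppose this vanished for all orthonormal pairs. Then $\sum_ie_i^3$ would be constant on the unit sphere of traceless vectors, which is connected because $n\ge3$. Being odd, it would vanish. The vector $(2,-1,-1,0,\dots,0)$ shows that it does not.

Hence $p_2\tilde q_2-q_2\tilde p_2$ is not identically zero. It is an analytic function of two states and an orthonormal pair at each, and these data form a connected manifold. It is therefore nonzero almost everywhere. Where it is nonzero, the rational function of $\omega$ in Lemma 4 has a pole at $\omega_2=2\omega_1$, so it is nonzero for almost every $\omega$.

By Theorem 2 and Lemma 5, the equilibrium is unstable for almost every choice of states, orthonormal bases and frequencies. These data map smoothly onto the space of triples $(\rho^*,\sigma^*,M)$ with $M$ invertible. Both spaces have dimension $2N+N^2$, so the exceptional games form a null set. Finally, a continuous constant of motion with a strict local minimum would imply stability. ∎

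## Appendix C: Proofs from Section 4

### C.1 Proof of Lemma 2

By Lemma 1, $\nu=1+\gamma|\xi|^{2k}+O(|\xi|^{2k+2})$ for some $k\ge1$ and $\gamma\ne0$.

**Periodic orbits.** Let $\omega\in[\frac18,\frac14]$, and let $s=\xi_3$ be small. By (7), the point $\xi_1=\xi_2=\alpha_1=\alpha_2=0$ is an elliptic rest point of the boundary flow, with frequencies in the ratio $1:\omega$.

Consider the level $F+h=h(0,0,s)+\delta^2/2$, and divide the four variables by $\delta$. The return map to the section $\{\xi_1=0,\ \alpha_1>0\}$ preserves area in the rescaled coordinates $(\xi_2,\alpha_2)$. Near the origin it is analytic in these coordinates and in $(\omega,\delta,s)$, including at $\delta=0$. At $\delta=0$ it is linear, with eigenvalues $e^{\pm2\pi i\omega}$.

For small $\delta$ and $s$, the implicit function theorem gives an analytic family of fixed points. Their eigenvalues are $e^{\pm2\pi i\varrho(\omega,\delta,s)}$, where $\varrho(\omega,0,s)=\omega$ and hence $\partial_\omega\varrho>0$. So for each small $(\delta,s)$, the number $\varrho$ is Diophantine for almost every $\omega$. By Fubini's theorem, we can fix one $\omega$ for which $\varrho$ is Diophantine for almost every small $(\delta,s)$.

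**The loop integral.** Take $s=0$, and parametrize the periodic orbit by $\theta\in[0,2\pi]$ proportionally to $\tau$. Its period is $2\pi+O(\delta)$, and
$$\xi_1=\delta\sin\theta+O(\delta^2),\qquad\alpha_1=\delta\cos\theta+O(\delta^2),\qquad \xi_2,\alpha_2=O(\delta^2).$$
By (7), up to $O(\delta^3)$ we have $\xi_2'=\omega^2\alpha_2+\frac\omega2\delta^2\cos^2\theta$ and $\alpha_2'=-\xi_2$. This linear system has a unique $2\pi$-periodic solution, which gives
$$\xi_2=\frac{\omega\delta^2}{2(4-\omega^2)}\sin2\theta+O(\delta^3)$$
in the $C^1$ norm. Consequently,
$$\oint\nu\,d\xi_2=\oint(\nu-1)\,d\xi_2=\frac{\gamma\omega\,\delta^{2k+2}}{4-\omega^2}\int_0^{2\pi}\sin^{2k}\theta\,\cos2\theta\,d\theta+O(\delta^{2k+3}).$$
The last integral equals $-\frac k{k+1}\int_0^{2\pi}\sin^{2k}\theta\,d\theta\ne0$. Fix a small $\delta_0>0$ at which the loop integral is nonzero.

**An invariant set of positive measure.** Choose a small closed disc $\Delta$ in the section, centered at this fixed point. Then choose a small closed rectangle $\Omega$ around $(\delta_0,0)$ such that the fixed points for all $(\delta,s)\in\Omega$ lie in the interior of $\Delta$. By continuity, we may assume that the integral of $\nu\,d\xi_2$ over one return has a fixed sign and is bounded away from zero on $\Omega\times\Delta$.

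Let $K_0$ be the set of points whose forward and backward iterates all stay in $\Omega\times\Delta$. It is compact. By Theorem 1, its fiber over almost every $(\delta,s)$ contains an open set, so $K_0$ has positive measure.

Let $K$ be the union of the orbits through $K_0$. The section is transverse to the flow, so $K$ is compact, invariant and of positive measure. Return times are bounded, and $\nu\,d\xi_2=\nu\,\partial_2F\,d\tau$. For large $T$, the complete returns therefore outweigh the two incomplete ones, uniformly on $K$. ∎

### C.2 Proof of Lemma 3

The idea is to run the flow backward from thin layers above $K$, all of which have the same invariant volume.

Write $q=(\xi,\alpha)$. Near $K\times\{0\}$, the time $-T$ map of (8) has the form
$$\Psi(q,z)=\big(Q(q,z),\ z\,\Lambda(q,z)\big)$$
with $Q$ and $\Lambda$ smooth. The map $Q(\cdot,0)$ preserves $K$ and does not depend on $\kappa$. So there is $L\ge1$, independent of $\kappa$, with $\operatorname{dist}(Q(q,0),K)\le L\operatorname{dist}(q,K)$ near $K$.

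On $K$, we have $\log\Lambda(q,0)=-\kappa\int_{-T}^0\nu\,\partial_2F\,d\tau$. By Lemma 2, we can choose $\kappa$ so that $\Lambda(q,0)>2L$ on $K$. There are then constants $C,\Lambda_1$ such that, on a neighborhood of $K\times\{0\}$,
$$|Q(q,z)-Q(q,0)|\le C|z|,\qquad 2L\le\Lambda\le\Lambda_1 .$$
Choose $z_0>0$ so small that this neighborhood contains the sets
$$\mathcal N=\{0<z\le z_0,\ \operatorname{dist}(q,K)\le Cz\},\qquad \mathcal E=\{z_0<z\le\Lambda_1z_0,\ \operatorname{dist}(q,K)\le Cz\}.$$
For $(q,z)\in\mathcal N$,
$$\operatorname{dist}(Q(q,z),K)\le(L+1)Cz\le Cz\,\Lambda(q,z).$$
Hence $\Psi(\mathcal N)\subseteq\mathcal N\cup\mathcal E$. Each step at least doubles $z$, so every point of $\mathcal N$ lands in $\mathcal E$ after finitely many steps.

Let $\mathcal E_j$ be the set of points of $\mathcal E$ whose first $j$ iterates under $\Psi^{-1}$ lie in $\mathcal N$. Put $z_j=z_0\Lambda_1^{-j}$ and $B_j=K\times[z_j/2,z_j)$. Every point of $B_j$ needs more than $j$ steps to land in $\mathcal E$, so it lands in $\mathcal E_j$.

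No orbit meets $B_j$ twice before landing, because $z$ at least doubles at each step. The landing map is therefore injective on $B_j$. It is piecewise an iterate of $\Psi$, so it preserves the volume $dq\,dz/z$. Thus
$$\operatorname{vol}(\mathcal E_j)\ge\operatorname{vol}(B_j)=|K|\log2\qquad\text{for every }j.$$

The sets $\mathcal E_j$ decrease and $\mathcal E$ has finite volume. So $\bigcap_j\mathcal E_j$ has volume at least $|K|\log 2>0$. An orbit that starts in this intersection lies in $\mathcal N$ at all times $T,2T,\dots$, and $z$ at least halves at each step. Smoothness of the flow on $[0,T]$ extends the exponential bounds to the intermediate times. ∎

## Appendix D: Proofs from Section 5

### D.1 Proof of Theorem 5

One direction is Corollary 1. Put $\bar\rho=I/n$ and $\bar\sigma=I/n'$, and suppose $(\bar\rho,\bar\sigma)$ is not an equilibrium. After exchanging the players if necessary, $u(\cdot,\bar\sigma)$ is not constant. We identify unit vectors with their pure states.

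**A pure profile at which both players do better than average.** The pure states form a connected set. We can therefore choose $\psi$ so that $u(\psi,\bar\sigma)$ exceeds $u(\bar\rho,\bar\sigma)$ and differs from the value of the game. The value equals $u(\psi,\sigma^*)$, so $u(\psi,\cdot)$ is not constant. Hence some $\sigma$ near $\bar\sigma$ satisfies
$$u(\bar\rho,\sigma)<u(\psi,\sigma)<u(\psi,\bar\sigma).$$
By the Toeplitz–Hausdorff theorem, the joint numerical range of two Hermitian matrices is convex. So we may replace $\sigma$ by a pure state $\chi$ without changing $u(\bar\rho,\sigma)$ or $u(\psi,\sigma)$. With $V=\Phi(\chi)$ and $V'=-\Phi^\dagger(\psi)$, we obtain
$$\psi^\dagger V\psi>\operatorname{Tr}V/n,\qquad \chi^\dagger V'\chi>\operatorname{Tr}V'/n'.\tag{10}$$

In particular, $V$ is not scalar. Perturb $\psi$ so that it is not an eigenvector of $V$ and, if $n\ge3$, so that the compression of $V$ to $\psi^\perp$ is not scalar. This is possible because the excluded vectors form proper real-analytic subsets. Then perturb $\chi$ in the same way for $V'$. All these conditions, and (10), are open.

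By (10), the average eigenvalue of the compression is less than $\psi^\dagger V\psi$. By the Schur–Horn theorem, every vector that has the correct sum and is close enough to constant is the diagonal of the compression in some basis. So $\psi$ extends to an orthonormal basis, as its first vector, in which $V_{11}>V_{22}>\dots>V_{nn}$. The same holds for $\chi$ and $V'$.

**The eigenvectors freeze.** Order the eigenvalues of each state decreasingly. By (3) and continuity, there is $\beta>0$ with the following property for all small $\eta>0$. If both flags of eigenlines are within $2\eta$ of the chosen bases, and all gaps $x_{ij}$ with $i<j$ exceed $1/\eta$, then all gaps satisfy $\dot x_{ij}\ge\beta$.

While these conditions hold, (3) bounds the speed of each flag by a constant times $\sum_{i<j}c(x_{ij})\dot x_{ij}$. If all initial gaps exceed $x_0$, each flag therefore moves a total distance $O\big(\int_{x_0}^\infty c\big)$. Since
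$$c(x)=\frac{2f(e^{-2x})}{1-e^{-2x}},\tag{11}$$
the hypothesis on $f$ makes this distance less than $\eta$ for large $x_0>1/\eta$.

An orbit that starts with its flags within $\eta$ of the bases and all gaps above $x_0$ thus satisfies the conditions forever. Its flags converge and its gaps diverge, so it converges to a pure profile near $(\psi,\chi)$. The profile $(\psi,\chi)$ is not an equilibrium, because $\psi$ is not an eigenvector of $V$. For small $\eta$, neither is the limit. ∎

### D.2 Proof of Theorem 6

Write the two Bloch vectors as $r=\tanh(a)\hat r$ and $s=\tanh(b)\hat s$. Put $v=\nabla_ru$ and $v'=-\nabla_su$. By (11), $c$ has a limit $c_\infty>0$ at infinity. As $a,b\to\infty$, the equations (4) for $(\hat r,\hat s)$ converge uniformly to $c_\infty\mathcal X$, where $\mathcal X$ is the gradient descent-ascent field of $u$ on $S^2\times S^2$. We construct an attracting cycle of $\mathcal X$ along which $\hat r\cdot v$ and $\hat s\cdot v'$ both have positive average.

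**Step 1: a planar cycle.** Let
$$U(X,Y)=\tfrac12(X^2-1)Y-\tfrac\mu2(X-\beta)(Y^2-\tfrac12),$$
and consider $\dot X=U_X$, $\dot Y=-U_Y$. With $X=e^A$, this system is
$$\dot A=Y-\frac\mu2\,\frac{Y^2-\frac12}X,\qquad \dot Y=\frac{1-X^2}2+\mu(X-\beta)Y.\tag{12}$$
For $\mu=0$ it is Hamiltonian, with $H=\frac12Y^2+\frac14(e^{2A}-1-2A)$. Each level $H=E>0$ is a closed orbit. Define
$$I_0(E)=\iint_{H\le E}dA\,dY,\qquad I_1(E)=\iint_{H\le E}X\,dA\,dY,$$
so that $I_0'=\oint dt$ and $I_1'=\oint X\,dt>0$. Integrating $\frac d{dt}(Y/X)$ around an unperturbed orbit gives
$$\oint\frac{Y^2-\frac12}X\,dt=-\tfrac12I_1'.\tag{13}$$

The divergence of (12) is $\frac\mu2(Y^2-\frac12)/X+\mu(X-\beta)$. By the divergence theorem and (13), the change of $H$ over one turn is
$$\mu\big(\tfrac34I_1(E)-\beta I_0(E)\big)+O(\mu^2).\tag{14}$$

On $\{H\le E\}$, both $X$ and $Y$ are $O(\sqrt E)$ for large $E$. So $I_1=\iint dX\,dY=O(E)$. This set also contains the rectangle $-E\le A\le0$, $|Y|\le\sqrt E$, so $I_0\ge2E^{3/2}$. Hence $I_1/I_0^{3/4}\to0$, and this ratio has negative derivative at arbitrarily large points $E_0$.

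Choose such a point, large enough that $\beta:=\frac34I_1(E_0)/I_0(E_0)$ lies in $(0,1)$. The negative derivative says that $I_1'<\beta I_0'$ at $E_0$. So the leading term of (14) has a simple zero at $E_0$, and for small $\mu>0$ the system (12) has a periodic orbit near $H=E_0$. On that orbit, $\oint\dot A\,dt=0$ and (13) give
$$\oint(-U_{XX})\,dt=-\oint Y\,dt=\tfrac\mu4I_1'+O(\mu^2)>0,\qquad \oint U_{YY}\,dt=\mu(\beta I_0'-I_1')+O(\mu^2)>0.\tag{15}$$
Its nontrivial Floquet multiplier is $\exp\oint(U_{XX}-U_{YY})\,dt<1$. Fix such a $\mu$.

**Step 2: a one-qubit game.** For small $\delta>0$, define the affine functions $L(r)=r_1/\delta$ and $Q(r)=2(1-r_3)/\delta^2$. Put
$$u(r,s)=\delta^2\Big[\tfrac12\big(Q(r)-1\big)L(s)-\tfrac\mu2\big(L(r)-\beta\big)\big(Q(s)-\tfrac12\big)\Big].$$
This payoff has the form $(r-r^*)^\top M(s-s^*)$, where
$$r^*=(\beta\delta,\,0,\,1-\delta^2/2),\qquad s^*=(0,\,0,\,1-\delta^2/4).$$
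Since $\beta<1$, both points lie in the open Bloch ball for small $\delta$.

The torus $\hat r_2=\hat s_2=0$ is invariant under $\mathcal X$. Parametrize it by $\hat r=(\sin\delta X,0,\cos\delta X)$ and $\hat s=(\sin\delta Y,0,\cos\delta Y)$, and put $U^\delta=u/\delta^2$. On the torus,
$$\dot X=U^\delta_X,\qquad\dot Y=-U^\delta_Y,\qquad \hat r\cdot v=-U^\delta_{XX},\qquad \hat s\cdot v'=U^\delta_{YY}.$$
As $\delta\to0$, $U^\delta\to U$ with all derivatives on compact sets. The hyperbolic cycle of Step 1 therefore persists. By (15), $\hat r\cdot v$ and $\hat s\cdot v'$ have positive average along it. The average of $\hat s_1$ is negative, so the average of $\hat s$ differs from $s^*$.

The equations normal to the torus are $\dot{\hat r}_2=-(\hat r\cdot v)\hat r_2$ and $\dot{\hat s}_2=-(\hat s\cdot v')\hat s_2$. So the two normal multipliers are also less than one, and the cycle is a hyperbolic attractor in $S^2\times S^2$.

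These properties persist under small changes of the game. Perturb $M$ to an invertible matrix, keeping $r^*$ and $s^*$. Every nearby game then has such a cycle, an invertible $M$ and a fully mixed equilibrium. That equilibrium is unique, because any equilibrium satisfies $M(s-s^*)=0$ and $M^\top(r-r^*)=0$.

**Step 3: attraction from the interior.** Near a hyperbolic attracting cycle there is a smooth function $\mathcal L\ge0$ that vanishes exactly on the cycle and satisfies $c_\infty\mathcal X\mathcal L\le-\lambda\mathcal L$ for some $\lambda>0$. A smooth function on a periodic orbit differs from its average by a time derivative. So there are smooth functions $\theta_1,\theta_2$ such that $\hat r\cdot v+c_\infty\mathcal X\theta_1$ and $\hat s\cdot v'+c_\infty\mathcal X\theta_2$ are positive constants on the cycle.

Choose $\eta$ small, then $a_0$ large, and consider the open set
$$\mathcal L<\eta,\qquad a+\theta_1>a_0,\qquad b+\theta_2>a_0 .$$
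On its closure, $a+\theta_1$ and $b+\theta_2$ increase under (1) at a rate bounded below. Also $\dot{\mathcal L}<0$ where $\mathcal L=\eta$. The set is therefore forward invariant, and $a,b\to\infty$ along its orbits.

It follows that $\dot{\mathcal L}\le-\lambda\mathcal L+o(1)$, so $\mathcal L\to0$. Both states thus approach the cycle of pure states. On the cycle, each coordinate of $(\hat r,\hat s)$ is its average plus a time derivative. The time averages of the orbit therefore converge to those of the cycle, and by Step 2 Bob's limit is not $s^*$. ∎
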